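\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\KL}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cc}{C_{\textnormal{covert}}}
\newcommand{\Dt}{D_{\textnormal{trivial}}}

\begin{document}

\title{Covert Joint Source-Channel Coding by Key Matching: A Short Proof of Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bounhar, Sarkiss, and Wigger determined the average distortions at which a finite memoryless source can be sent covertly over a non-degenerate binary-input discrete memoryless channel, given a secret key of unrestricted size. We give a short proof of their theorem that assumes no coding theorem. The transmitter quantizes the source in blocks of fixed length and sends a one exactly when the current key symbol equals the index of the current block. Its inputs are then i.i.d., so the warden's divergence is known exactly. Different indices never share a pulse, so reliability follows from the inequalities of Markov and Chebyshev. The converse consists of two applications of Jensen's inequality.
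\end{abstract}

\begin{IEEEkeywords}
Covert Communication, Joint Source-Channel Coding, Source-Channel Separation, Orthogonal Signaling
\end{IEEEkeywords}

\section{Introduction}
Covert communication aims to hide from a warden that a transmission takes place at all. Over most noisy channels it obeys a square-root law \cite{bash}. If the warden's divergence may not exceed $\delta_n$, then $n$ channel uses carry about $\Cc\sqrt{n\delta_n}$ nats, where $\Cc$ is the covert capacity \cite{bloch,wwz}. Motivated by semantic communication, Bounhar, Sarkiss, and Wigger \cite{bsw} studied joint source-channel coding (JSCC) under this constraint. They showed that $k$ source symbols can be conveyed with distortion $D$ precisely when, to first order, $kR(D)\le\Cc\sqrt{n\delta_n}$.

The proof in \cite{bsw} rests on two coding theorems. It takes its source code from \cite{scp} and its channel code from \cite{bloch}, where the analysis uses channel resolvability and typical sets adapted to low-weight sequences. Its converse also imports two estimates from \cite{bloch}. The shortest route to the channel code that we know is that of Wang, Wornell, and Zheng \cite{wwz}, written for a warden who sees the receiver's output. They avoid resolvability by keeping a random codebook secret. They still need a one-shot channel coding bound, concentration of an information density that changes with $n$, and an expansion of the mutual information.

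We observe that the JSCC theorem does not need the covert channel coding theorem. An average distortion constraint tolerates the loss of a small fraction of short source blocks. It therefore suffices to send indices from a \emph{fixed} finite set, each with a small error probability. Since almost all channel uses must be idle, there is room to give each index channel uses of its own. The key allocates them through the rule
\[
X_i=\mathbf 1\{i\text{-th key symbol}=\text{index}\},
\]
which we call \emph{key matching}. The warden sees i.i.d.\ outputs whatever the index is. The receiver sees pure noise at the positions of every wrong index.

The rule combines two known ideas: Verd\'u's orthogonal signaling for capacity per unit cost \cite{verdu}, and the use of the key to make the input exactly i.i.d.\ \cite{wwz}. Related covert schemes use pulse-position modulation, either scrambled by a key \cite{optical} or designed to reach the covert capacity \cite{blochguha,ktb}. Short inner blocks appear in \cite{zbj}. These schemes employ an outer code, whereas ours has none.

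For the model of \cite{bsw}, whose assumptions are listed in Section~\ref{sec:problem}, our contributions are as follows.
\begin{itemize}
\item We prove achievability with an explicit channel encoder, without resolvability, a channel coding bound, or an expansion of mutual information. The argument includes the boundary $R(D)=\gamma\Cc$, which \cite{bsw} states but does not treat in its proof.
\item We prove the converse by applying one inequality first at the warden and then at the receiver. This replaces the entropy chains, the data processing step, and the imported estimates.
\end{itemize}
We also prove the classical source coding lemma that we use, so the proof depends on no cited result.

\section{Information-Theoretic Approach}
\subsection{Notation}
Logarithms are natural. We write $[M]=\{1,\dots,M\}$, $x^n=(x_1,\dots,x_n)$, and $P^{\otimes n}$ for a product distribution. The Kullback-Leibler divergence is $\KL(P\|Q)$, and $\chi^2(P\|Q)=\sum_z(P(z)-Q(z))^2/Q(z)$. The mutual information of a joint distribution $\pi$ is $\mathbb I(\pi)$. Finally, $a_n\sim b_n$ means $a_n/b_n\to1$.

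\subsection{Problem statement}\label{sec:problem}
The source $U^k$ is i.i.d.\ $P_U$ on a finite set $\mathcal U$, from which we discard symbols of probability zero. The reconstruction alphabet $\widehat{\mathcal U}$ is finite (see Section~\ref{sec:discussion} for infinite ones). The distortion measure is bounded, and we scale it so that $0\le d\le1$. Each $u$ has some $\widehat u$ with $d(u,\widehat u)=0$. For two words of equal length, $d$ denotes the average of the per-letter distortions.

The channel is memoryless, with input alphabet $\{0,1\}$ and finite output alphabets. On input $x$, the receiver's output $Y$ has law $P_x$ and the warden's output $Z$ has law $Q_x$. We assume that the channel is \emph{non-degenerate}:\footnote{These conditions are implicit in \cite{bsw}. They say that $\Cc$ in \eqref{eq:C} is well defined, positive, and finite. Without them the square-root law itself fails; see \cite[Sec.~III]{bloch}.}
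\[
\Delta\triangleq\KL(P_1\|P_0)\in(0,\infty),\quad
\chi^2(Q_1\|Q_0)\in(0,\infty).
\]
After removing outputs that never occur, $P_0$ and $Q_0$ are thus positive everywhere.

Transmitter and receiver share a key $S$, independent of $U^k$ and uniform on a finite set that may be as large as we wish. There are two hypotheses.

\textit{\underline{Under $\mathcal H=0$:}} the input is $0^n$, so $Z^n$ has law $Q_0^{\otimes n}$.

\textit{\underline{Under $\mathcal H=1$:}} the input is $X^n=\varphi^{(n)}(U^k,S)$ and the reconstruction is $\widehat U^k=g^{(n)}(Y^n,S)$, for deterministic maps $\varphi^{(n)}$ and $g^{(n)}$. The law of $Z^n$ is denoted by $\widehat Q^n$.

\begin{definition}\label{def}
Let $k=f(n)\ge1$, and let $\delta_n>0$ tend to zero. A distortion $D\ge0$ is \emph{admissible} if some sequence of schemes satisfies
\begin{align}
\limsup_{n\to\infty}\E[d(U^k,\widehat U^k)]&\le D,\label{eq:dist}\\
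\KL(\widehat Q^n\|Q_0^{\otimes n})&\le\delta_n\quad\text{for all }n.\label{eq:cov}
\end{align}
\end{definition}

In \cite{bsw} the limit in \eqref{eq:dist} is taken as $k\to\infty$. We need $k\to\infty$ only in Result~3) below, and state it there.

\subsection{Information-Theoretic Results}
Let $R(D)$ be the minimum of $\mathbb I(\pi)$ over all distributions $\pi$ on $\mathcal U\times\widehat{\mathcal U}$ with first marginal $P_U$ and $\E_\pi[d]\le D$. Let $\Dt\triangleq\min_{\widehat u}\E[d(U,\widehat u)]$, and\footnote{This is the formula of \cite{bsw}, read in nats as in \cite{bloch,wwz}. If all quantities including $\delta_n$ are measured in bits, as \cite{bsw} stipulates, then $\sqrt2$ must be replaced by $\sqrt{2\ln2}$.}
\begin{equation}\label{eq:C}
\Cc\triangleq\frac{\sqrt2\,\Delta}{\sqrt{\chi^2(Q_1\|Q_0)}}.
\end{equation}

\begin{theorem}[Bounhar, Sarkiss, and Wigger \cite{bsw}]\label{thm}
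In the setting of Section~\ref{sec:problem}:
\begin{enumerate}
\item If $k/\sqrt{n\delta_n}\to0$, every $D\ge0$ is admissible.
\item If $k/\sqrt{n\delta_n}\to\infty$, every admissible $D$ satisfies $D\ge\Dt$.
\item If $k\to\infty$ and $k/\sqrt{n\delta_n}\to1/\gamma$ with $0<\gamma<\infty$, the admissible distortions are exactly those with
\[
R(D)\le\gamma\Cc .
\]
\end{enumerate}
\end{theorem}

A single integer $L$ governs both directions of the proof. For $\alpha\in[0,1]$, let
\[
Q_\alpha\triangleq(1-\alpha)Q_0+\alpha Q_1,\qquad
\psi(\alpha)\triangleq\KL(Q_\alpha\|Q_0).
\]
The function $\psi$ is convex, nonnegative, and vanishes exactly at $0$, so it is increasing. Insert $t=\alpha(Q_1(z)/Q_0(z)-1)$ into $(1+t)\log(1+t)=t+t^2/2+O(|t|^3)$ and average over $Q_0$. This gives
\[
\psi(\alpha)=\tfrac12\alpha^2\chi^2(Q_1\|Q_0)+O(\alpha^3).
\]
Let $L=L_n$ be the least positive integer with $n\psi(1/L)\le\delta_n$. Since $\delta_n/n\to0$, we have $L\to\infty$, and for large $n$
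\begin{equation}\label{eq:L}
n\psi\Big(\frac1L\Big)\le\delta_n<n\psi\Big(\frac1{L-1}\Big).
\end{equation}
Both outer terms are asymptotic to $n\chi^2(Q_1\|Q_0)/(2L^2)$. Hence
\begin{equation}\label{eq:budget}
\frac{n\Delta}{L}\sim\Cc\sqrt{n\delta_n}.
\end{equation}
Informally, the warden tolerates $n/L$ pulses, and each pulse is worth $\Delta$ nats to the receiver. Section~\ref{sec:ach} proves Result~1) and the achievability part of Result~3). Appendix~\ref{app} proves the two converses.

\section{Achievability by Key Matching}\label{sec:ach}
\subsection{Sending One Index}
Let $M\le L$, and let the key symbols $S_1,\dots,S_N$ be independent and uniform on $[L]$. To send $m\in[M]$ in $N$ channel uses, transmit
\begin{equation}\label{eq:rule}
X_i=\mathbf 1\{S_i=m\},\qquad i\in[N].
\end{equation}
For every $m$, these inputs are i.i.d.\ Bernoulli$(1/L)$. The receiver outputs the first $j\in[M]$ that maximizes
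\[
T_j\triangleq\sum_{i:\,S_i=j}\lambda(Y_i),\qquad
\lambda(y)\triangleq\log\frac{P_1(y)}{P_0(y)}\in[-\infty,\infty).
\]
Let $w\triangleq N/L$ be the expected number of pulses, and let $\sigma^2\triangleq\E_{P_1}[\lambda^2]<\infty$.

\begin{lemma}\label{lem:channel}
If $\theta\triangleq w\Delta-\log M>0$, then for every $m$ the error probability is at most
\begin{equation}\label{eq:p}
p\triangleq e^{-\theta/2}+\frac{4\sigma^2w}{\theta^2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The pairs $(S_i,Y_i)$ are i.i.d. Given $S_i=m$, the output $Y_i$ has law $P_1$. So $T_m$ has mean $w\Delta$ and variance at most $w\sigma^2$. Given $S_i=j\ne m$, the output has law $P_0$. Since $\E_{P_0}[e^\lambda]=1$, we get $\E[e^{T_j}]=1$.

Put $\tau=w\Delta-\theta/2$. An error requires $T_m\le\tau$, or $T_j>\tau$ for some $j\ne m$. By Chebyshev's inequality, the first event has probability at most $4\sigma^2w/\theta^2$. By Markov's inequality, the second has probability at most $Me^{-\tau}=e^{-\theta/2}$.
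\end{IEEEproof}

\subsection{Quantizing One Block}
A \emph{quantizer} is a list of $M$ words in $\widehat{\mathcal U}^\ell$, with repetitions allowed. It maps a source word to the index of a listed word of least distortion. The next lemma is Shannon's \cite{shannon}. We include a greedy proof in the manner of Feinstein \cite{feinstein}, and claim no novelty for it.

\begin{lemma}\label{lem:source}
Let $r>R(D)$ and $0<\epsilon<1/2$. For all large $\ell$, some quantizer with $M=\lfloor e^{\ell r}\rfloor$ words has expected distortion at most $D+3\epsilon$.
\end{lemma}
\begin{IEEEproof}
Let $\pi$ attain $R(D)$, and draw $(U^\ell,V^\ell)$ from $\Pi=\pi^{\otimes\ell}$. Say that a word $v$ with $\Pr[V^\ell=v]>0$ \emph{covers} $u\in\mathcal U^\ell$ if
\[
d(u,v)\le D+\epsilon\quad\text{and}\quad
\Pi(u|v)\le\epsilon M\,P_U^{\otimes\ell}(u).
\]
Apply the law of large numbers to the distortion and to $\frac1\ell\log\big(\Pi(U^\ell|V^\ell)/P_U^{\otimes\ell}(U^\ell)\big)$, whose mean is $R(D)<r$. It shows that, for large $\ell$, $V^\ell$ covers $U^\ell$ with probability at least $1-\epsilon$.

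Start from an empty list. As long as some word covers source words of total probability at least $1/M$ that the list does not yet cover, add it. This stops after at most $M$ steps. Let $\mathcal A$ be the set of source words left uncovered. By the stopping rule, every $v$ satisfies
\[
\sum_{u\in\mathcal A:\ v\text{ covers }u}\Pi(u|v)\le\epsilon M\cdot\frac1M=\epsilon .
\]
Averaging over $V^\ell$ gives $\Pr[U^\ell\in\mathcal A]\le2\epsilon$. Outside $\mathcal A$ the distortion is at most $D+\epsilon$, and on $\mathcal A$ it is at most~$1$.
\end{IEEEproof}

\subsection{Proof of Achievability}
Let $D_n^*$ be the infimum of the expected distortion over the schemes of length $n$ that satisfy \eqref{eq:cov}. Silence is one such scheme. It suffices to prove $\limsup_nD_n^*\le D$, since for each $n$ we may then pick a scheme within $1/n$ of the infimum.

Fix a quantizer with parameters $\ell,M$ and expected distortion $D'$, none of which depends on $n$. For large $n$ we have $M\le L$. Let the key be uniform on $[L]^n$. Quantize the first $B\le k/\ell$ source blocks of length $\ell$, where $B$ is chosen below. Send each index by \eqref{eq:rule}, using its own $N=\lfloor n/B\rfloor$ channel uses and key symbols. Set the remaining inputs to $0$, and reconstruct the remaining source symbols by a constant.

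Whatever the value of $U^k$, the $BN$ active inputs are i.i.d.\ Bernoulli$(1/L)$. The scheme is therefore covert:
\[
\KL(\widehat Q^n\|Q_0^{\otimes n})=BN\,\psi(1/L)\le\delta_n .
\]
Distortion arises from quantization, from wrong indices, and from unsent symbols. So whenever $\theta>0$, Lemma~\ref{lem:channel} gives
\begin{equation}\label{eq:total}
D_n^*\le D'+p+\Big(1-\frac{B\ell}{k}\Big).
\end{equation}
In Results~1) and~3) we have $B\le k=o(n)$. Thus $N\sim n/B$, and \eqref{eq:budget} yields
\begin{equation}\label{eq:w}
w\Delta\sim\frac{\Cc\sqrt{n\delta_n}}{B}.
\end{equation}

\textit{\underline{Result 1):}} Take $\ell=1$, $M=|\mathcal U|$, and $B=k$. List a zero-distortion symbol for each $u$, so that $D'=0$. By \eqref{eq:w}, $w\to\infty$. Hence $p\to0$ and $D_n^*\to0$.

\textit{\underline{Result 3):}} Let $c=\gamma\Cc>0$, suppose $R(D)\le c$, and fix $0<\epsilon<1/2$. Take the quantizer of Lemma~\ref{lem:source} with $r=(1+\epsilon)c$, and let
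\[
B=\Big\lfloor\frac{k}{(1+2\epsilon)\ell}\Big\rfloor .
\]
As $n\to\infty$, \eqref{eq:w} gives $w\Delta\to(1+2\epsilon)c\ell$. Thus $\liminf_n\theta\ge\epsilon c\ell$, and
\[
\limsup_{n\to\infty}p\le e^{-\epsilon c\ell/2}
+\frac{4\sigma^2(1+2\epsilon)}{\Delta\,\epsilon^2c\,\ell}.
\]
Choose $\ell$ at the outset so large that this is at most $\epsilon$. Then \eqref{eq:total} gives
\[
\limsup_{n\to\infty}D_n^*\le(D+3\epsilon)+\epsilon+2\epsilon .
\]
Since $\epsilon$ was arbitrary, $D$ is admissible. \hfill\IEEEQED

\section{Summary and Discussion}\label{sec:discussion}
We proved the covert JSCC theorem of \cite{bsw} with a fixed quantizer followed by the rule \eqref{eq:rule}. The two stages share only the index, so the scheme is a separate source-channel code. The simplification comes from never requiring all indices to be correct at once.

The finiteness of $\widehat{\mathcal U}$ matters only at $D=0$. For an infinite alphabet and bounded $d$, read the minima as infima. Choose a finite subalphabet that contains a zero-distortion symbol for each $u$, and whose vectors $d(\cdot,\widehat u)$ approximate all the others within $\epsilon$. Rounding to it adds at most $\epsilon$ to the distortion and does not increase mutual information. Applying Theorem~\ref{thm} to the subalphabet and letting $\epsilon\to0$ gives Results~1) and~2) and the achievability part of Result~3). It also gives $R(D+\epsilon)\le\gamma\Cc$ for every admissible $D$ and every $\epsilon>0$. This is the remaining converse whenever $R$ is right-continuous at $D$, which by convexity holds for all $D>0$. At $D=0$ some such condition is needed. Adding symbols with $d(\cdot,\widehat u_j)\equiv1/j$ to a Hamming alphabet makes $D=0$ admissible in silence and leaves $R(0)$ unchanged.

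Our key has $n\log L$ nats. The theorem allows this, but it is far more than the $O(\sqrt n)$ of \cite{bloch}. A footnote in \cite{bsw} announces shorter keys for the JSCC problem. That refinement is not part of Theorem~\ref{thm}, and we do not address it.

\appendices
\section{Information-Theoretic Converse Proof}\label{app}
Let $\mu$ and $\nu$ be distributions on a finite set with $\nu>0$, and let $G\ge0$ satisfy $\E_\nu[G]=1$. Jensen's inequality gives $\E_\mu[\log(G\nu/\mu)]\le\log\E_\nu[G]=0$, that is,
\begin{equation}\label{eq:J}
\E_\mu[\log G]\le\KL(\mu\|\nu).
\end{equation}
This is the easy half of the Donsker-Varadhan formula \cite{dv}. We use it twice, with $\mu$ a law under $\mathcal H=1$ and $\nu$ the corresponding law under $\mathcal H=0$. The two resulting bounds are those obtained by entropy expansions in \cite{wwz,bloch,bsw}.

Fix a sequence of schemes satisfying \eqref{eq:dist} and \eqref{eq:cov}. Under $\mathcal H=1$, define
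\begin{align*}
\alpha&\triangleq\frac1n\sum_{i=1}^n\Pr[X_i=1],\\
\pi_n(u,\widehat u)&\triangleq\frac1k\sum_{i=1}^k\Pr[U_i=u,\widehat U_i=\widehat u].
\end{align*}
The first marginal of $\pi_n$ is $P_U$, and $\E_{\pi_n}[d]$ is the expected distortion of the scheme.

\textit{\underline{At the warden:}} Let $\mu$ and $\nu$ be the two laws of $Z^n$, and take
\[
G=\prod_{i=1}^n\frac{Q_\alpha(Z_i)}{Q_0(Z_i)} .
\]
Clearly $\E_\nu[G]=1$. Under $\mu$, the laws of $Z_1,\dots,Z_n$ average to $Q_\alpha$, so $\E_\mu[\log G]=n\psi(\alpha)$. By \eqref{eq:J} and \eqref{eq:cov}, $n\psi(\alpha)\le\delta_n$. Since $\psi$ is increasing, \eqref{eq:L} gives, for large $n$,
\begin{equation}\label{eq:alpha}
\alpha<\frac1{L-1}.
\end{equation}

\textit{\underline{At the receiver:}} Let $\mu$ and $\nu$ be the two laws of $(U^k,S,Y^n)$. Form $\widehat U^k=g^{(n)}(Y^n,S)$ under both, and take
\[
G=\prod_{i=1}^k\frac{\pi_n(U_i|\widehat U_i)}{P_U(U_i)},
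\]
where $\pi_n(\cdot|\widehat u)=P_U$ if $\widehat u$ has probability zero under $\pi_n$. Under $\nu$, the source is independent of $\widehat U^k$, so averaging over $U^k$ first gives $\E_\nu[G]=1$. Therefore
\begin{equation}\label{eq:conv}
k\,\mathbb I(\pi_n)\overset{(a)}{=}\E_\mu[\log G]
\overset{(b)}{\le}\KL(\mu\|\nu)\overset{(c)}{=}n\alpha\Delta ,
\end{equation}
where $(a)$ is the definition of $\pi_n$; $(b)$ is \eqref{eq:J}; and $(c)$ holds because $\log(\mu/\nu)=\sum_{i:X_i=1}\lambda(Y_i)$ under $\mu$, and $\E_{P_1}[\lambda]=\Delta$.

Combining \eqref{eq:budget}, \eqref{eq:alpha}, and \eqref{eq:conv} yields
\[
\mathbb I(\pi_n)\le(1+o(1))\,\frac{\sqrt{n\delta_n}}{k}\,\Cc .
\]
Let $\pi$ be a limit point of $(\pi_n)$. Its first marginal is $P_U$, and $\E_\pi[d]\le D$ by \eqref{eq:dist}. In Result~3), continuity of $\mathbb I$ gives $R(D)\le\mathbb I(\pi)\le\gamma\Cc$. In Result~2), it gives $\mathbb I(\pi)=0$. Then $\pi$ is a product distribution, so $D\ge\E_\pi[d]\ge\Dt$. \hfill\IEEEQED

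\end{document}
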